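# The Serial Block Jacobi Method with an Element-wise Kernel Is Not Globally Convergent

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of the block Jacobi method for $\mathbf Ax=\lambda\mathbf Bx$ under serial strategies assumes that the diagonal blocks of the transformation matrices stay uniformly nonsingular. This is enforced by column permutations, which implementations usually omit. We prove that the assumption cannot be dropped, even for $\mathbf B=\mathbf I$. Suppose that each pivot submatrix is completely diagonalized, in exact arithmetic, by a cyclic element-wise Jacobi method with angles in $[-\pi/4,\pi/4]$, and that no permutation is added. Then the row-cyclic block method with six blocks fails to converge on some positive definite matrix of order 41 with simple eigenvalues. For all partitions into $m\ge6$ blocks of order at least 25, failure occurs under the serial and modulus strategies, under the round-robin strategy for even $m\ge8$, and under a proportion of all cyclic strategies that tends to one with $m$.

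**Keywords** generalized eigenvalue problem · block Jacobi method · global convergence · counterexample

**Mathematics Subject Classification** 65F15

## 1 Introduction

We study the block Jacobi method for the positive definite generalized eigenvalue problem (PGEP)

$$\mathbf Ax=\lambda\mathbf Bx,\qquad x\ne0,$$

with real symmetric $\mathbf A$ and symmetric positive definite $\mathbf B$. Each step calls a *kernel algorithm* that diagonalizes a pair of pivot submatrices. A standard choice of kernel is an element-wise Jacobi method.

For $\mathbf B=\mathbf I$, Forsythe and Henrici [7] proved that the serial element-wise methods converge if the cosines of the rotation angles are bounded away from zero. The usual angles from $[-\pi/4,\pi/4]$ meet this requirement. Drmač [6] found the block version of the requirement and enforced it by a permutation obtained from a QR factorization with column pivoting. The theory was extended to more general processes and strategies in [8], [11], [3]. Hari [10] proved that the block method for the PGEP, with a convergent element-wise HZ or CJ kernel from [9], converges globally under the generalized serial strategies, provided that

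$$\liminf_{k\to\infty}\sigma_{\min}\big(Z^{(k)}_{i(k)i(k)}\big)>0. \tag{1.1}$$

Here $Z^{(k)}_{i(k)i(k)}$ is the first diagonal pivot block of the $k$th transformation matrix.

The safeguard is costly. Abdelfattah and Fasi [1, Section 6.2] leave it out, and report that they know of no block Jacobi eigensolver that includes it. One may hope that an element-wise kernel makes it unnecessary, because the whole process then consists of plane rotations that satisfy the Forsythe–Henrici condition. The earlier negative results do not decide this question. The divergent example in [7] prescribes large angles. In the example of Begović Kovač and Hari [2], one cycle of a parallel element-wise method makes arbitrarily little progress, but the method still converges.

We show that the hope is unfounded. Theorem 3.8 gives, for every cyclic element-wise kernel that is run to convergence in exact arithmetic, a pair $(\mathbf A,\mathbf I)$ on which the serial block method keeps almost all of the initial off-norm forever. It requires at least six blocks, and blocks of order 25 or more suffice. The standard parallel strategies are covered as well.

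The idea that an element can escape annihilation through repeated exchanges of indices comes from [7]. The difficulty is to make the kernel produce those exchanges itself. Two rotations by almost $\pi/4$ can add up to an exchange, but only if two diagonal elements agree very closely beforehand, and the exchange destroys that agreement. We restore it in every cycle by means of finitely many auxiliary rows, whose off-diagonal elements are continually regenerated by the escaping elements. The trajectory is first found as a formal series and then corrected by a contraction argument, a device familiar from the theory of invariant manifolds [5].

Section 2 fixes the notation and describes the pivot strategies. Section 3 contains the construction and the main theorem. Section 4 lists the remaining questions.

## 2 Block Jacobi Methods with an Element-wise Kernel

Let $(n_1,\dots,n_m)$ be a partition of $n$, and let the matrices be partitioned accordingly. If $\mathbf B=\mathbf I$, the HZ and CJ methods reduce to the ordinary Jacobi method. Hence $\mathbf B^{(k)}=\mathbf I$ for all $k$, and the block method of [10] becomes

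$$\mathbf A^{(k+1)}=[\mathbf Z^{(k)}]^T\mathbf A^{(k)}\mathbf Z^{(k)},\qquad k\ge0 .$$

The orthogonal matrix $\mathbf Z^{(k)}$ differs from the identity only in its pivot submatrix $\hat{\mathbf Z}^{(k)}$, which lies in the block rows and columns $i(k)<j(k)$. It diagonalizes the corresponding submatrix $\hat{\mathbf A}^{(k)}$. The diagonal blocks of our initial matrices will be diagonal, so no preprocessing is needed and $\mathbf A^{(0)}=\mathbf A$. The off-norm $S(T)=\|T-\operatorname{diag}(T)\|_F$ never increases along the process.

The *Jacobi rotation* of a symmetric matrix $T$ in the plane $(r,s)$ is the identity if $t_{rs}=0$. Otherwise its angle $\varphi\in[-\pi/4,\pi/4]$ satisfies $\tan2\varphi=2t_{rs}/(t_{rr}-t_{ss})$. It adds $t_{rs}\tan\varphi$ to $t_{rr}$ and subtracts the same amount from $t_{ss}$. If $t_{rr}\ne t_{ss}$, the new elements satisfy

$$t'_{rr}-t'_{ss}=\operatorname{sign}(t_{rr}-t_{ss})\sqrt{(t_{rr}-t_{ss})^2+4t_{rs}^2}. \tag{2.1}$$

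The case $t_{rr}=t_{ss}$ will never occur.

**Definition 2.1** A *cyclic kernel* applies Jacobi rotations to $\hat{\mathbf A}^{(k)}$, repeating a fixed ordering of all planes. The ordering is arbitrary and may depend on the pivot pair. The kernel *converges* on $\hat{\mathbf A}^{(k)}$ if the product of the rotations has a limit that diagonalizes $\hat{\mathbf A}^{(k)}$. This limit is taken as $\hat{\mathbf Z}^{(k)}$, without any permutation.

### 2.1 Pivot Strategies

A cyclic strategy repeats an ordering of all pairs of block indices. The serial strategies are the row-cyclic one, with the ordering $(1,2),\dots,(1,m),(2,3),\dots,(m-1,m)$, and the column-cyclic one. Two orderings are *weakly equivalent* if they are connected by cyclic shifts and by transpositions of adjacent disjoint pairs [13], [11].

**Definition 2.2** A cyclic strategy *contains a serial sextet* if its restriction to some six block indices, suitably renamed $1,\dots,6$, is weakly equivalent to the row-cyclic ordering.

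Restriction preserves weak equivalence. Thus, for $m\ge6$, every strategy weakly equivalent to the row-cyclic one contains a serial sextet. The column-cyclic strategy is of this kind, and so is the modulus strategy, which orders the pairs by $i+j$ modulo $m$ (see [12], [13]).

For even $m$, the round-robin strategy [4] has one distinguished index. The others can be named by residues modulo $m-1$, so that round $r$ pairs $r+s$ with $r-s$. Division of these names by 2 modulo $m-1$ gives the modulus strategy on $m-1$ indices. Hence the round-robin strategy contains a serial sextet for even $m\ge8$.

Finally, the restrictions of a uniformly random ordering to disjoint sets of indices are independent. Therefore the proportion of cyclic strategies without a serial sextet is at most $(1-1/15!)^{\lfloor m/6\rfloor}$.

## 3 The Failure of Global Convergence

### 3.1 The Kernel on Almost Diagonal Matrices

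The first lemma is the classical local convergence result.

**Lemma 3.1** *For every $N$ there are $c_N,C_N>0$ with the following property. Let $T$ be symmetric of order $N$, let its diagonal elements be at least $\gamma>0$ apart, and let $S(T)\le c_N\gamma$. Then every cyclic kernel converges on $T$ and moves each diagonal element by at most $C_NS^2(T)/\gamma$.*

*Proof* Consider a cycle that starts with off-norm $s$. As long as the diagonal elements are $\gamma/2$ apart, each angle is $O(s/\gamma)$, and each rotation changes every element other than its pivot by $O(s^2/\gamma)$. Every off-diagonal element is annihilated once, so the cycle ends with off-norm $O(s^2/\gamma)$.

For small $c_N$, induction on the rotations shows that the off-norm is at least halved in each cycle, and that a diagonal element moves in total by $O(S^2(T)/\gamma)\le\gamma/4$. The angles are summable, so the product converges. □

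The second lemma shows how a kernel can exchange two indices.

**Lemma 3.2** *Consider a sequence of matrices*

$$T=\begin{bmatrix}\mu&e&a\\ e&\mu+\delta&0\\ a&0&\mu-D\end{bmatrix},\qquad a,e\neq0, \tag{3.1}$$

*along which $a\to0$, $D\to D_*\ne0$, and*

$$\delta D>0,\qquad a^4=o(e),\qquad e=o(a^2),\qquad \delta a^2=o(e^2). \tag{3.2}$$

*Let the plane $(1,2)$ precede $(1,3)$ in the ordering of a cyclic kernel. Then the kernel converges on all but finitely many of these matrices, and the limit of its iterates is*

$$\operatorname{diag}\big(\mu+o(a^2),\ \mu+a^2/D+o(a^2),\ \mu-D+o(1)\big).$$

*Proof* The matrices $T$ and $-T$ generate the same rotations, so let $D>0$ and $\delta>0$. Note that $\delta=o(e)$.

The first nontrivial rotation is in the plane $(1,2)$, and its angle satisfies $|\cos2\varphi|\le\delta/(2|e|)$. It changes the diagonal by $O(e)$. By (2.1), it produces

$$t_{22}-t_{11}=2|e|(1+o(1)),\quad t_{12}=0,\quad |t_{13}|=|a\cos\varphi|,\quad |t_{23}|=|a\sin\varphi|.$$

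The next two rotations are in the planes $(1,3)$ and $(2,3)$, in either order, and have angles $O(a)$. Up to errors $O(a^4)$, they add $a^2\cos^2\varphi/D$ to $t_{11}$ and $a^2\sin^2\varphi/D$ to $t_{22}$, and they make $|t_{12}|$ equal to $a^2|\sin\varphi\cos\varphi|/D$. They leave $t_{13},t_{23}=O(a^3)$. Hence (3.2) gives

$$t_{22}-t_{11}=2|e|(1+o(1))-\frac{a^2\cos2\varphi}{D}+O(a^4)=2|e|(1+o(1))>0 .$$

Moreover, $t_{11}-\mu$, $t_{22}-\mu$ and $|t_{12}|$ all equal $a^2/(2D)+o(a^2)$.

The following rotation is again in the plane $(1,2)$. By (2.1) it gives $t_{11}=\mu+o(a^2)$ and $t_{22}=\mu+a^2/D+o(a^2)$. The off-norm is now $O(a^3)$, and Lemma 3.1 applies with $\gamma=a^2/(2D)$. □

The eigenvector of $T$ for the eigenvalue near $\mu+a^2/D$ is close to the first coordinate vector, yet the kernel puts it in the second position.

### 3.2 A Model Process

Fix

$$\rho=9/10,\qquad \sigma_1=1/2,\qquad \sigma_2=\sigma_1\sqrt\rho ,$$

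and note that $\sigma_1^2<\rho^{10}$. We index rows and columns by *labels*. There are four *main* labels $x,p,y,q$ and 37 *auxiliary* labels. The latter are $w(j,i)$ for $2\le j\le10$, $1\le i\le4$, together with $w(1,4)$. We call $j$ the *level* of $w(j,i)$. Each auxiliary label $w$ has a value $d_w$ and stays in a fixed block:

| label | $d_w$ | block |
|---|---|---|
| $w(j,1)$ | $+\sqrt{1+\sigma_1^2\rho^{-j}}$ | 6, but 5 if $j=3$ |
| $w(j,2)$ | $-\sqrt{1+\sigma_1^2\rho^{-j}}$ | 6, but 4 if $j=3$ |
| $w(j,3)$ | $+\sqrt{1-\sigma_1^2\rho^{-j}}$ | 6 |
| $w(j,4)$ | $-\sqrt{1-\sigma_1^2\rho^{-j}}$ | 3 |

Let $M$ be the symmetric matrix with

$$M_{xx}=M_{pp}=1,\quad M_{yy}=M_{qq}=-1,\quad M_{xy}=\sigma_1,\quad M_{pq}=\sigma_2,\quad M_{ww}=d_w,$$

and with all other elements zero. Its eigenvalues are $\pm\sqrt{1+\sigma_1^2}$, $\pm\sqrt{1+\sigma_2^2}$ and the $d_w$. They are distinct and differ from $\pm1$.

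Before step 0, the labels $x,q,p,y$ lie in the blocks $1,2,4,5$, respectively. The partition is therefore $(1,1,10,2,2,25)$. We follow the row-cyclic strategy and prescribe two kinds of *exchange steps*: the labels $x,p$ change places in every step $(1,4)$, and $y,q$ change places in every step $(2,5)$. Let $\mathcal L_k$ be the set of labels in the two pivot blocks of step $k$. Its main labels are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| blocks | 12 | 13 | 14 | 15 | 16 | 23 | 24 | 25 | 26 | 34 | 35 | 36 | 45 | 46 | 56 |
| labels | $xq$ | $x$ | $xp$ | $py$ | $p$ | $q$ | $xq$ | $yq$ | $y$ | $x$ | $q$ | – | $xq$ | $x$ | $q$ |

Adding 15 to $k$ interchanges $x$ with $p$ and $y$ with $q$. Thus $\mathcal L_k$ is defined for all integers $k$ and has period 30. No $\mathcal L_k$ contains both $x$ and $y$, or both $p$ and $q$.

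We look for symmetric matrices $M_k=M+E_k$ and skew-symmetric matrices $K_k$, supported in $\mathcal L_k\times\mathcal L_k$, such that $X_k=(E_k,K_k)$ tends to zero and

$$M_{k+1}=\exp(-K_k)M_k\exp(K_k),\qquad (M_{k+1})_{rs}=0\quad(r,s\in\mathcal L_k,\ r\ne s). \tag{3.3}$$

Afterwards we shall check that the kernel really carries out the prescribed exchanges. With $[U,V]=UV-VU$, the system (3.3) reads

$$E_{k+1}-E_k-[M,K_k]=\mathcal N(X_k),\qquad (E_{k+1})_{rs}=0\quad(r,s\in\mathcal L_k,\ r\ne s), \tag{3.4}$$

where $\mathcal N$ is analytic and

$$\mathcal N(E,K)=[E,K]+\tfrac12[[M,K],K]+\text{terms of degree at least }3. \tag{3.5}$$

### 3.3 The Linearized Process

The left-hand sides in (3.4) split into independent subsystems, which we call *sectors*. They correspond to the following sets of matrix positions:

- (a) a single diagonal position, or $xy$, or $pq$;
- (b) a position $ww'$ with distinct auxiliary labels;
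- (c) the positions $xw,yw$ (the *first sector* of $w$), or $pw,qw$ (its *second sector*);
- (d) the positions $xp,yq,xq,yp$.

In each sector, the number of equations per period equals the number of unknowns per period. A *Floquet solution with multiplier* $z\in\mathbb C\setminus\{0\}$ is a solution $(X_k)_{k\in\mathbb Z}$ of (3.4), with $\mathcal N$ replaced by zero, such that $X_{k+30}=zX_k$.

**Lemma 3.3** *Nonzero Floquet solutions with $z\ne1$ exist only in the sectors* (c). *The $i$th sector of $w$ has exactly one up to a scalar factor, and its multiplier is $z=\sigma_i^2/(d_w^2-1)$.*

*Proof* (a) Since $K_{xy}=K_{pq}=0$, the commutator $[M,K]$ vanishes at these positions. Hence the elements are constant.

(b) Here $[M,K]_{ww'}=(d_w-d_{w'})K_{ww'}$ with $d_w\ne d_{w'}$. The element $E_{ww'}$ is annihilated in some step of each period and is unchanged in the steps that do not annihilate it. So it vanishes identically, and then so does $K_{ww'}$.

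(c) Consider the first sector, and write $d=d_w$. We have

$$[M,K]_{xw}=(1-d)K_{xw}+\sigma_1K_{yw},\qquad [M,K]_{yw}=-(1+d)K_{yw}+\sigma_1K_{xw}.$$

A step containing $x,w$ annihilates $E_{xw}$ and adds $-\sigma_1E_{xw}/(1-d)$ to $E_{yw}$. A step containing $y,w$ annihilates $E_{yw}$ and adds $\sigma_1E_{yw}/(1+d)$ to $E_{xw}$.

The table shows that these steps form alternating runs, one of each kind per period. Only the first step of a run has an effect. The runs begin at the following steps $k_+$ (for $x$) and $k_-$ (for $y$):

$$\begin{array}{c|cccc}\text{block of }w&3&4&5&6\\ \hline (k_+,k_-)&(1,20)&(2,21)&(12,22)&(13,29)\end{array} \tag{3.6}$$

Just before step $k_+$ we have $E_{yw}=0$ and $E_{xw}=\alpha$, say. Step $k_+$ replaces this element by $E_{yw}=-\sigma_1\alpha/(1-d)$, and step $k_-$ replaces that by $E_{xw}=\sigma_1^2\alpha/(d^2-1)$. In the second sector, replace $x,y,\sigma_1$ by $p,q,\sigma_2$ and add 15 to $k_\pm$.

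(d) Here

$$\begin{aligned}[M,K]_{xp}&=\sigma_1K_{yp}-\sigma_2K_{xq},& [M,K]_{xq}&=2K_{xq}+\sigma_1K_{yq}-\sigma_2K_{xp},\\ [M,K]_{yq}&=\sigma_1K_{xq}-\sigma_2K_{yp},& [M,K]_{yp}&=-2K_{yp}+\sigma_1K_{xp}-\sigma_2K_{yq}.\end{aligned} \tag{3.7}$$

Put $\kappa=\sigma_1^2-\sigma_2^2\ne0$ and

$$f_1(E)=2E_{xp}+\sigma_2E_{xq}+\sigma_1E_{yp},\qquad f_2(E)=2E_{yq}-\sigma_1E_{xq}-\sigma_2E_{yp}.$$

Then

$$f_1([M,K])=\kappa K_{xp},\qquad f_2([M,K])=-\kappa K_{yq}. \tag{3.8}$$

Both $E_{xq}$ and $E_{yp}$ are annihilated between any two consecutive exchange steps. By (3.7), they vanish just before each exchange step. An exchange of $x,p$ does not change $E_{xp}$, which must vanish after it. Hence $f_1=0$ just before every exchange of $x,p$, and (3.8) gives $K_{xp}=0$. In the same way $K_{yq}=0$.

Now (3.7) gives, for all $k$, first $E_{xq}=E_{yp}=0$, then $K_{xq}=K_{yp}=0$, and finally $E_{xp}=E_{yq}=0$. □

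We call the two solutions belonging to $w$, normalized by $\alpha=1$, its *first* and *second mode*. If $w$ has level $j$, their multipliers are $\pm\rho^{j}$ and $\pm\rho^{j+1}$, and we say that their *orders* are $j$ and $j+1$. The minus sign occurs exactly for the labels $w(j,3)$ and $w(j,4)$. Let $J$ be the diagonal matrix with $-1$ at these labels and $1$ elsewhere. It commutes with $M$.

### 3.4 A Formal Solution

Assign a real *amplitude* to each mode of order at least 2. The *weight* of a monomial in the amplitudes is the sum of the orders of its factors.

**Lemma 3.4** *The system (3.4) has a unique formal solution $X_k(t)=\sum_{\nu\ge2}t^\nu X_k^{[\nu]}$ such that*

$$X_{k+30}^{[\nu]}=\rho^\nu JX_k^{[\nu]}J, \tag{3.9}$$

*and such that, in the sector of each mode of order $\nu$, $X^{[\nu]}$ is that mode times its amplitude. This solution has the following properties.*

(i) *In the sector of a mode of order $\nu$, all coefficients of order below $\nu$ vanish.*

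(ii) *The elements of $X^{[\nu]}_k$ are polynomials in the amplitudes, with all monomials of weight $\nu$.*

(iii) *The diagonal of $E_k(t)$ contains only monomials of even weight. If such a monomial contains an amplitude $\alpha$ of order $\nu$, then it is $\alpha^2$ or has weight greater than $2\nu$.*

*Proof* We proceed by induction on $\nu$. The coefficient $\mathcal N^{[\nu]}$ of the right-hand side depends only on lower coefficients and satisfies (3.9). In each sector we obtain a square linear system. By Lemma 3.3 it is nonsingular, unless the sector has a mode of order $\nu$.

Let $w$ have level $j$. Since $M$ has no off-diagonal element in row $w$, every term of $\mathcal N_{rw}$, $r\ne w$, contains an off-diagonal element of row $w$ of $E$ or $K$. It also contains a further factor of order at least 2. Inductively, all off-diagonal elements in row $w$ vanish below order $j$, and $\mathcal N^{[\nu]}_{rw}=0$ for $\nu\le j+1$. So each singular system has zero right-hand side, and its solution is fixed by the amplitude. This proves existence, uniqueness, (i) and (ii).

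Conjugation by a diagonal sign matrix that commutes with $M$ maps solutions to solutions and preserves their diagonals. A sign change at $w$ reverses the amplitudes of $w$. A sign change at both $p$ and $q$ reverses the amplitudes of all second modes. By uniqueness, a monomial on the diagonal has even degree in the amplitudes of each $w$, and even total degree in those of the second modes. Hence its weight is even.

If this monomial contains an amplitude $\alpha$ of order $\nu$, it contains a second factor $\alpha'$ belonging to the same $w$, of order at least $\nu-1$. Any further factor raises the weight above $2\nu$. If there is no further factor, the second parity condition forces $\alpha'=\alpha$. □

At the exchange steps we need to control the differences

$$g_k=\begin{cases}(E_k)_{xx}-(E_k)_{pp},&k\equiv2\pmod{15},\\ (E_k)_{yy}-(E_k)_{qq},&k\equiv7\pmod{15}.\end{cases}$$

**Lemma 3.5** *The amplitudes can be chosen so that*

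(i) *the nonzero amplitudes of order 2 are exactly those of the first mode of $w(2,3)$ and the second mode of $w(1,4)$;*

(ii) *all amplitudes of orders $3,\dots,10$ are nonzero;*

(iii) $(g_2,g_7,g_{17},g_{22})=(-1,-1,1,1)\,t^{20}+O(t^{21})$.

*Proof* By Lemma 3.4(iii), only the powers $t^{2\nu}$, $\nu\ge2$, occur in $g_k$. Let $R$ be the coefficient of $t^{2\nu}$ in

$$(g_{17}-g_2,\ \ g_{37}-g_{22},\ \ g_{32}-g_{17},\ \ g_{52}-g_{37}).$$

We have $g^{[2\nu]}_{k+30}=\rho^{2\nu}g^{[2\nu]}_k$ and $\rho^{2\nu}\ne0,1$. Hence $R$ is an invertible linear function of the coefficient of $t^{2\nu}$ in $(g_2,g_7,g_{17},g_{22})$, and it suffices to prescribe $R$. By Lemma 3.4(iii),

$$R=R_0+\sum\alpha^2R_\alpha ,$$

where the sum is over the amplitudes of order $\nu$, and $R_0$ depends only on amplitudes of lower order.

To find $R_\alpha$, set all other amplitudes to zero. Suppose that a step annihilates $E_{rw}$, where $r$ is a main label. To leading order $K_{wr}=E_{rw}/(M_{rr}-d_w)$, and (3.5) adds to $E_{rr}$ the quantity

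$$2E_{rw}K_{wr}+[M,K]_{rw}K_{wr}=E_{rw}^2/(M_{rr}-d_w).$$

Thus a first mode with multiplier $z$ adds $\alpha^2/(1-d_w)$ to $E_{xx}$ in step $k_+$, and $z\alpha^2/(1-d_w)$ to $E_{yy}$ in step $k_-$. These increments are multiplied by $z^2$ in each period. A second mode acts likewise on $E_{pp}$ and $E_{qq}$. By (3.6), $R_\alpha$ is a positive multiple of $\operatorname{sign}(1-d_w)$ times the following vector:

| block of $w$ | 3 | 4 | 5 or 6 |
|---|---|---|---|
| first mode | $(0,0,1,z)$ | $(1,0,0,z^3)$ | $(1,z,0,0)$ |
| second mode | $-(1,z,0,0)$ | $-(0,z,1,0)$ | $-(0,0,1,z)$ |

Put $\zeta=\rho^\nu$ and consider the basis

$$b_1=(1,\zeta,0,0),\quad b_2=(1,-\zeta,0,0),\quad b_3=(0,0,1,\zeta),\quad b_4=(0,0,1,-\zeta).$$

For $\nu=2$ we have $R_0=0$. The two modes named in (i) have the directions $b_2$ and $-b_2$, so suitable nonzero amplitudes give $R=0$.

Let $3\le\nu\le10$. The first modes of $w(\nu,1),\dots,w(\nu,4)$ have the directions $-b_1,b_1,b_2,b_4$. The second modes of $w(\nu-1,1),\dots,w(\nu-1,4)$ have the directions $b_3,-b_3,-b_4,-b_2$. There are two exceptions, both caused by $w(3,2)$:

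- for $\nu=3$, the vector $b_1$ is replaced by $(1,0,0,\zeta^3)$, whose $b_1$-coordinate is $1/2$;
- for $\nu=4$, the vector $-b_3$ is replaced by $-(0,\zeta,1,0)$, whose $b_3$-coordinate is $-1/2$.

In every case, each vector of $\mathbb R^4$ is a combination of the eight directions with strictly positive coefficients. In the exceptional cases, one first gives the exceptional vector a sufficiently large coefficient.

We can therefore prescribe $R$ successively for $\nu=3,\dots,10$, using nonzero amplitudes and without affecting the lower coefficients. The amplitudes of order 11 are set to zero. □

From now on the amplitudes are fixed as in Lemma 3.5.

**Lemma 3.6** *Each of the series $(K_2)_{xp}$, $(K_{17})_{xp}$, $(K_7)_{yq}$, $(K_{22})_{yq}$ begins with a nonzero multiple of $t^5$.*

*Proof* The coefficients $X^{[2]}$ and $X^{[3]}$ consist of modes only. Up to order 5, a term of $\mathcal N$ in sector (d) is therefore a product of a first and a second mode of the same label. By Lemma 3.5(i), there is no such term below order 5, so sector (d) vanishes there. At order 5, only $w=w(2,3)$ contributes. This label lies in block 6, and both of its amplitudes are nonzero.

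Write $d=d_w$. Let $\phi_x,\phi_q$ be the leading coefficients of $(K_{13})_{wx}$ and $(K_{14})_{wq}$, and put $P=\phi_x\phi_q\ne0$. By the proof of Lemma 3.3(c), the leading coefficients satisfy

$$E_{qw}=-(1+d)\phi_q,\quad E_{pw}=0\ \text{ before step 13},\qquad E_{yw}=-\sigma_1\phi_x,\quad E_{xw}=0\ \text{ before step 14}.$$

By (3.5), the only nonzero right-hand sides of order 5 in sector (d), for $0\le k<15$, are

$$\mathcal N_{xq}=-(1+d)P\quad(k=13),\qquad \mathcal N_{yq}=-\sigma_1P\quad(k=14).$$

Similarly, for $15\le k<30$ and some $P'\ne0$, they are

$$\mathcal N_{yp}=-(1+d)P'\quad(k=28),\qquad \mathcal N_{yq}=-\sigma_2P'\quad(k=29).$$

In the rest of the proof, all quantities are coefficients of $t^5$. As in Lemma 3.3(d), $E_{xp}$ vanishes before each exchange of $x,p$, and $E_{yq}$ vanishes before each exchange of $y,q$.

Steps 12 and 15 annihilate $E_{xq}$ and $E_{yp}$, respectively. Hence $f_1(E_{17})=-\sigma_2(1+d)P$, and likewise $f_1(E_{32})=-\sigma_1(1+d)P'$. Summing (3.4) over $17\le k<32$ and using (3.8), we get

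$$f_1(E_{32})-f_1(E_{17})=\kappa(K_{17})_{xp}-\sigma_1(1+d)P' .$$

Thus $\kappa(K_{17})_{xp}=\sigma_2(1+d)P\ne0$.

Steps 3, 6 and steps 18, 21 give $f_2(E_7)=f_2(E_{22})=0$. Summing over $7\le k<22$, we get

$$0=-\kappa(K_7)_{yq}+\sigma_1(1+d)P-2\sigma_1P .$$

Thus $\kappa(K_7)_{yq}=\sigma_1(d-1)P\ne0$.

The same computation, with $x\leftrightarrow p$, $y\leftrightarrow q$, $\sigma_1\leftrightarrow\sigma_2$ and with $k$ increased by 15, treats steps 32 and 22. Step 2 follows from step 32 by (3.9). □

### 3.5 An Exact Solution

We do not need the formal series to converge.

**Lemma 3.7** *There is a real solution $(X_k)$ of (3.4), defined for all large $k$, such that*

$$X_{30r+l}=J^r\Big(\sum_{\nu=2}^{20}t^\nu X_l^{[\nu]}\Big)J^r+O(t^{21}),\qquad t=\rho^r,\quad 0\le l<30 .$$

*Proof* Collect the unknowns of period $r$ in a vector $\xi_r$. Then (3.4) takes the form

$$L_0\xi_r+L_1\xi_{r+1}=H(\xi_r),$$

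where $L_0,L_1$ are real square matrices, $H$ is analytic, $H(0)=0$ and $H'(0)=0$. Let $\bar\xi_r$ correspond to $\sum_{\nu=2}^{20}X^{[\nu]}_k$, and put $\tau=\rho^{21}$. By (3.9) and Taylor's formula, for $r\ge0$,

$$\bar\xi_r=O(\rho^{2r}),\qquad \psi_r:=H(\bar\xi_r)-L_0\bar\xi_r-L_1\bar\xi_{r+1}=O(\tau^r).$$

All modes have order at most 11. By Lemma 3.3, $L_0+zL_1$ is therefore nonsingular on the circle $|z|=\tau$. Its inverse has a Laurent expansion $\sum_jG_jz^j$ there, with real coefficients and with $\Gamma=\sum_j\|G_j\|\tau^j<\infty$.

Consider two-sided sequences with the norm $\|F\|_\tau=\sup_r\tau^{-r}\|F_r\|$. The formula $(\mathcal GF)_r=\sum_jG_jF_{r+j}$ defines an operator of norm at most $\Gamma$, and

$$L_0(\mathcal GF)_r+L_1(\mathcal GF)_{r+1}=F_r .$$

For a sequence $\eta$ and an integer $r_0\ge0$, put

$$F(\eta)_r=\psi_r+H(\bar\xi_r+\eta_r)-H(\bar\xi_r)\quad(r\ge r_0),\qquad F(\eta)_r=0\quad(r<r_0).$$

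Choose $C$ with $\|\psi_r\|\le C\tau^r$ for $r\ge0$. On the ball $\|\eta\|_\tau\le2\Gamma C$, the map $F$ has Lipschitz constant $O(\rho^{2r_0})$. For large $r_0$ this constant is at most $1/(2\Gamma)$. Then $\eta\mapsto\mathcal GF(\eta)$ maps the ball into itself and is a contraction. If $\eta$ is its fixed point, $\bar\xi+\eta$ solves the system for $r\ge r_0$. □

### 3.6 The Main Result

**Theorem 3.8** *Consider the block Jacobi method with any cyclic kernel in the sense of Definition 2.1. Suppose that either*

(a) *the strategy is row-cyclic and the partition is $(1,1,10,2,2,25)$, or*

(b) *the strategy is cyclic and contains a serial sextet, and all blocks have order at least 25.*

*Then for every $\varepsilon\in(0,1)$ there is a symmetric positive definite matrix $\mathbf A$ with simple eigenvalues such that, on the pair $(\mathbf A,\mathbf I)$, every call of the kernel converges, but*

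$$S(\mathbf A^{(k)})\ge(1-\varepsilon)\,S(\mathbf A)>0,\qquad k\ge0 .$$

*The diagonal of $\mathbf A^{(k)}$ converges, and four elements of its limit are not eigenvalues of $\mathbf A$.*

*Proof* (a) We first assign positions to the labels. In block 4, choose the positions of the main label and of $w(3,2)$ so that the kernel for the pair $(1,4)$ pairs the single position of block 1 with the former before the latter. Do the same in block 5 for the pair $(2,5)$. In blocks 3 and 6 the positions are arbitrary.

Take the solution $M_k=M+E_k$ from Lemma 3.7. Two labels in the same block both belonged to the latest step that involved this block, and neither has belonged to a step since. By (3.3), the diagonal blocks of $M_k$ are thus diagonal for all large $k$.

We claim that, for all large $k$, the kernel converges on the pivot submatrix of $M_k$, and puts the eigenvalue $(M_{k+1})_{ss}$ in the position prescribed for the label $s$ after step $k$. The arguments below are unaffected by conjugation of $M_k$ with a diagonal sign matrix.

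*Steps without an exchange.* The pivot submatrix tends to a diagonal matrix with distinct diagonal elements. By Lemma 3.1, the kernel converges and changes the diagonal by $o(1)$. Since also $M_{k+1}-M_k\to0$, every label keeps its position.

*Exchange steps.* Let $k=30r+l$ and $t=\rho^r$. Denote the main label in block 1 or 2 by $u$, the main label in block 4 or 5 by $v$, and the auxiliary label by $w$. In the order $u,v,w$, the pivot submatrix has the form (3.1), with the following data.

| $l$ | $u$ | $v$ | $w$ | sign of $D_*$ | $\delta$ | $h$ |
|---|---|---|---|---|---|---|
| 2 | $x$ | $p$ | $w(3,2)$ | $+$ | $-g_k$ | 3 |
| 7 | $q$ | $y$ | $w(3,1)$ | $-$ | $g_k$ | 4 |
| 17 | $p$ | $x$ | $w(3,2)$ | $+$ | $g_k$ | 4 |
| 22 | $y$ | $q$ | $w(3,1)$ | $-$ | $-g_k$ | 3 |

Here $h$ is the order of the mode that contains the position $uw$. By (3.6), this mode is nonzero at that position just before step $k$. We write $\asymp$ when the ratio of two quantities stays between positive constants. Lemmas 3.4(i), 3.5 and 3.7 give

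$$|a|\asymp t^h,\qquad |\delta|\asymp t^{20},\qquad \delta D>0 .$$

It remains to estimate $e$. Column $v$ of $\exp(K_k)$ is an eigenvector of the pivot submatrix for the eigenvalue $\lambda=(M_{k+1})_{vv}$. Scale it to the form $(\theta,1,\omega)^T$. All elements of $K_k$ are $O(t^3)$, so $\theta=(K_k)_{uv}+O(t^6)$. By Lemma 3.6, $|\theta|\asymp t^5$. The second and third eigenvector equations give

$$\lambda=\mu+\delta+e\theta,\qquad \omega=\frac{a\theta}{D+\delta+e\theta},$$

and the first one then gives

$$e(1-\theta^2)=\theta\Big(\delta-\frac{a^2}{D+\delta+e\theta}\Big).$$

Hence $|e|\asymp t^{2h+5}$. Since $h\in\{3,4\}$, the ratios

$$a^4/|e|\asymp t^{2h-5},\qquad |e|/a^2\asymp t^5,\qquad |\delta|a^2/e^2\asymp t^{10-2h}$$

tend to zero, and Lemma 3.2 applies. We have $\lambda=\mu+o(a^2)$, so the eigenvalue of $v$ goes to the former position of $u$. The eigenvalue of $w$ keeps its position, and therefore that of $u$ goes to the former position of $v$. This proves the claim.

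In both kinds of steps the pivot submatrix has simple eigenvalues. So their placement determines $\hat{\mathbf Z}^{(k)}$ up to the signs of its columns. Start the block method on $M_{k_0}$, where $k_0$ is a large multiple of 30. By induction, its $k$th iterate is $M_{k_0+k}$, with the labels in their prescribed positions, up to conjugation with a diagonal sign matrix.

The off-norms therefore decrease to $S(M)=\sqrt{2\sigma_1^2+2\sigma_2^2}>0$, and $S(M)\ge(1-\varepsilon)S(M_{k_0})$ if $k_0$ is large. The matrices $M_k$ are similar to each other and tend to $M$, so they have the simple eigenvalues of $M$. The diagonal elements tend to the $d_w$ and to $1,1,-1,-1$, and $\pm1$ are not eigenvalues.

Finally, $\|M\|_2<2$ and a shift does not change any rotation. Hence $\mathbf A=M_{k_0}+2\mathbf I$ has all the required properties.

(b) Enlarge the six blocks by rows and columns with zero off-diagonal elements and distinct large diagonal elements. Every rotation that involves a new index is the identity. On the old indices the kernel acts as a cyclic kernel, so (a) applies. Renaming the blocks also gives a cyclic kernel, because Definition 2.1 allows any ordering for each pivot pair.

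The conclusion is preserved under weak equivalence. For a cyclic shift, start from the appropriate iterate. A transposition of adjacent disjoint pairs changes neither the pivot submatrices nor the iterates at the ends of the cycles.

Fill the blocks outside the sextet with uncoupled diagonal elements in the same way. A step that involves one of these blocks has a diagonal pivot submatrix and does nothing. □

**Remark 3.9** In every step $(1,4)$ of the example in (a), the block $Z^{(k)}_{11}$ is a scalar of size $O(t^5)$. So (1.1) fails, as it must by [10]. The same example shows that the one-sided block method for the singular value problem, with the same kernel applied to the pivot Gram matrices, does not orthogonalize the columns of $\mathbf A^{1/2}$, even in the limit. □

**Remark 3.10** Arbitrarily long stagnation occurs on open sets of matrices. In each call of the kernel above, finitely many rotations, all in planes with unequal diagonal elements, lead to a matrix that satisfies the hypothesis of Lemma 3.1 strictly. Hence the placement of the eigenvalues is locally constant, and each iterate depends continuously on $\mathbf A$, up to signs. The same holds for a preliminary diagonalization of the diagonal blocks by a cyclic kernel. So for every $N$, all symmetric matrices in some neighborhood of $\mathbf A$ keep more than the fraction $1-2\varepsilon$ of their off-norm during $N$ cycles. □

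## 4 Conclusions and Future Work

With a cyclic element-wise kernel and no added permutation, the serial block Jacobi method is not globally convergent on six or more blocks of order at least 25. This holds already for the standard eigenvalue problem with simple eigenvalues. Thus the Forsythe–Henrici theorem does not carry over to block methods, and the hypothesis (1.1) in [10] cannot be removed by choosing the HZ or CJ kernel.

The result concerns exact arithmetic and complete diagonalization of the pivot submatrices. The initial matrix comes from a fixed point theorem, and we make no claim that a floating-point implementation stagnates on it. Kernels that sort the diagonal, choose the largest pivot, or stop after a fixed number of cycles are not covered.

We do not know whether failure is possible with three, four or five blocks, or under every cyclic strategy once $m$ is large. For practice, the most useful next step would be to prove that the method without the safeguard converges for almost every initial pair.
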